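# Cauchy–Schwarz alone proves balanced expert usage at initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized Mixture of Experts (MoE) router spreads tokens evenly when their hidden states point in diverse directions. Wang, Hayou and Nalisnick quantify this with a variance bound for expert usage, which they prove through the Hermite expansion of the Ornstein–Uhlenbeck operator. We give an elementary proof of their bound, with the same constant and without its $1/N$ term. One application of Cauchy–Schwarz shows that the best constant $S$ in the underlying covariance inequality is finite and satisfies $S^2\le S$. The proof needs no series, derivative or limit theorem, and it invokes no result on Gaussian correlation. We additionally show that the same step, together with a Taylor expansion, gives a sharp form of the bound.

## 1. Introduction

The geometry of hidden states explains which tokens share experts in a trained MoE [9], and it controls how evenly the experts are used at initialization [8]. The second statement is Proposition 1 of Wang et al. [8], the result that links depth scaling to load balance.

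In this paper, we prove that proposition from first principles. Its difficulty lies in one fact: the routing decisions for two tokens are no more correlated, in absolute value, than their logits. This is a case of Gebelein's inequality [4, 6], which Wang et al. derive from Mehler's formula. We obtain it by comparing the correlation function with itself at a second point, so that it never has to be computed.

### 1.1. Top-$k$ routing

Let $\boldsymbol h_1,\dots,\boldsymbol h_N\in\mathbb R^d$ be nonzero hidden states, let $P\in\mathbb R^{E\times d}$ be the router, and let $1\le k\le E$. Token $i$ goes to the experts $\mathrm{TopK}(P\boldsymbol h_i)$ with the $k$ largest logits, with ties broken by index. The usage frequency of expert $e$ is

$$u_e:=\frac1{Nk}\sum_{i=1}^N g(P\boldsymbol h_i),\qquad g(\boldsymbol z):=\mathbf 1[e\in\mathrm{TopK}(\boldsymbol z)].\tag{1}$$

The geometry of the tokens is described by

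$$\tilde{\boldsymbol h}_i:=\frac{\boldsymbol h_i}{\|\boldsymbol h_i\|_2},\qquad \rho_{ij}:=\langle\tilde{\boldsymbol h}_i,\tilde{\boldsymbol h}_j\rangle,\qquad M:=\frac1N\sum_{i=1}^N\tilde{\boldsymbol h}_i\tilde{\boldsymbol h}_i^\top .$$

**Gaussian pairs.** For $\rho\in[-1,1]$, call $(\boldsymbol x,\boldsymbol y)$ a *$\rho$-pair* if the two vectors are jointly Gaussian, each has law $\mathcal N(0,I_E)$, and $\mathbb E[\boldsymbol x\boldsymbol y^\top]=\rho I_E$. The law of such a pair depends only on $\rho$. Given $f:\mathbb R^E\to\mathbb R$ with mean $0$ and variance $1$ under $\mathcal N(0,I_E)$, define its *correlation function*

$$K(\rho):=\mathbb E[f(\boldsymbol x)f(\boldsymbol y)],\qquad(\boldsymbol x,\boldsymbol y)\text{ a $\rho$-pair}.\tag{2}$$

Independence gives $K(0)=0$, and Cauchy–Schwarz gives $|K|\le1$.

### 1.2. Independent copies amplify a weak correlation (an overview)

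A Gaussian vector can have correlation $\rho\neq0$ with each of $m=\lfloor\rho^{-2}\rfloor$ independent Gaussian vectors. Together, these account for a fraction $r=m\rho^2>1/2$ of its variance. Applying Cauchy–Schwarz to all $m$ of them at once gives

$$\big(K(\rho)/\rho\big)^2\le K(r)/r .$$

The same ratio appears on both sides, squared on the left. It is bounded because $r>1/2$, and so it cannot exceed $1$.

Both ingredients have precedents. Dembo, Kagan and Shepp [3] bound the correlation between functions of an i.i.d. sum and of a partial sum. The removal of a constant prefactor from a decay estimate is known for symmetric Markov semigroups [7], and Cattiaux, Guillin and Zitt [1, Lemmas 2.11–2.12] obtain it from Cauchy–Schwarz through log-convexity. Here a single inequality both supplies the crude estimate and removes its constant. We are not aware of an earlier proof in this form.

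## 2. Diverse hidden states give balanced routing

**Proposition 1 (Balanced routing [8] (Proof in App. A))** *Suppose the entries of $P$ are i.i.d. $\mathcal N(0,1/d)$ and independent of the hidden states. Then each expert $e$ has $\mathbb E_P[u_e]=1/E$ and*

$$\mathbb E_P\Big[\big(u_e-\tfrac1E\big)^2\Big]\le\frac{k(E-k)}{k^2E^2}\sqrt{\|M\|_{\rm op}} .\tag{3}$$

*Moreover, $1/\min\{N,d\}\le\|M\|_{\rm op}\le1$.*

The bound stated in [8] has $1/N+\sqrt{\|M\|_{\rm op}}$ in place of $\sqrt{\|M\|_{\rm op}}$, so it follows from (3). App. B, which is not needed for Prop. 1, also removes the square root.

**Comparison with the original proof.** From [8] we keep the symmetry argument for the mean and the reduction of the variance to squared cosines. The central step there introduces the Ornstein–Uhlenbeck operator, decomposes Gaussian $L^2$ into Hermite chaoses, diagonalizes the operator by Mehler's formula, and applies Parseval's identity. It therefore imports two theorems, namely Mehler's formula and the completeness of the Hermite polynomials. We replace all of this by the three second moments in (5). The separate treatment of diagonal terms and the passage through the spectrum of the Gram matrix also disappear.

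**Comparison with other routes.** Gebelein's inequality has proofs that avoid Hermite polynomials, but each one we know rests on another substantial tool.

- Chang and Chen [2, Sec. 3.2] use tensorization of maximal correlation, the central limit theorem and a semicontinuity lemma.
- The Brownian proof uses martingale representation and Itô's isometry; see [2, Sec. 4.1].
- The partial-sum theorem of [3] uses the Efron–Stein decomposition, and an approximation is then needed when $\rho^2$ is irrational.
- The semigroup proof differentiates the variance along the Ornstein–Uhlenbeck flow and applies the Gaussian Poincaré inequality; see [1, Thm. 2.3] for the general principle.

The argument in App. A uses only independence, conditioning and Cauchy–Schwarz. It covers every dimension, both signs of $\rho$, and discontinuous $f$ at once.

## References

[1] Patrick Cattiaux, Arnaud Guillin, and Pierre-André Zitt. Poincaré inequalities and hitting times. *arXiv preprint arXiv:1012.5274*, 2010.

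[2] Yinshan Chang and Qinwei Chen. On the maximal correlation of some stochastic processes. *arXiv preprint arXiv:2411.17109*, 2024.

[3] Amir Dembo, Abram Kagan, and Lawrence A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2):343–350, 2001.

[4] Hans Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379, 1941.

[5] Zijian Guo and Cun-Hui Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *arXiv preprint arXiv:1904.12897*, 2019.

[6] H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika*, 44:289–292, 1957.

[7] Michael Röckner and Feng-Yu Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185:564–603, 2001.

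[8] Xi Wang, Soufiane Hayou, and Eric Nalisnick. Depth scaling and Muon enable balanced expert usage in MoE training. Manuscript.

[9] Xi Wang, Soufiane Hayou, and Eric Nalisnick. The myth of expert specialization in MoEs: Why routing reflects geometry, not necessarily domain expertise. *arXiv preprint arXiv:2604.09780*, 2026.

## Appendix A. Proof of Prop. 1

By independence, we may treat the hidden states as fixed. Put $\boldsymbol z_i:=\sqrt d\,P\tilde{\boldsymbol h}_i$. The rows of $\sqrt d\,P$ are independent standard Gaussian vectors, so $(\boldsymbol z_i,\boldsymbol z_j)$ is a $\rho_{ij}$-pair for all $i,j$, including $i=j$. Positive scaling preserves the order of the logits, so $g(P\boldsymbol h_i)=g(\boldsymbol z_i)$.

**Part 1: The mean.** The $E$ coordinates of $\boldsymbol z_i$ are i.i.d. and almost surely distinct, and exactly $k$ are selected. Hence $\mathbb E[g(\boldsymbol z_i)]=k/E$ and $\mathbb E[u_e]=1/E$.

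**Part 2: The variance.** If $k=E$, then $u_e$ is constant and (3) holds. Otherwise, let $\sigma^2:=k(E-k)/E^2$ be the variance of the indicator $g(\boldsymbol z_i)$. Then $f:=(g-k/E)/\sigma$ has mean $0$ and variance $1$, and

$$u_e-\frac1E=\frac{\sigma}{kN}\sum_i f(\boldsymbol z_i),\qquad\text{so}\qquad \mathrm{Var}(u_e)=\frac{\sigma^2}{k^2}\cdot\frac1{N^2}\sum_{i,j}K(\rho_{ij}).\tag{4}$$

**Lemma 2 (Gebelein's inequality for one function)** *For every $\rho\in[-1,1]$, we have $|K(\rho)|\le|\rho|$.*

**Proof** Since $K(0)=0$, let $\rho\ne0$. Put $m:=\lfloor\rho^{-2}\rfloor\ge1$ and $r:=m\rho^2$. Then $\frac12<r\le1$, because $m\le\rho^{-2}<2m$. Take independent $\boldsymbol x_1,\dots,\boldsymbol x_m,\boldsymbol w,\boldsymbol w'\sim\mathcal N(0,I_E)$ and set

$$\boldsymbol y:=\rho\sum_{a=1}^m\boldsymbol x_a+\sqrt{1-r}\,\boldsymbol w,\qquad \boldsymbol y':=\rho\sum_{a=1}^m\boldsymbol x_a+\sqrt{1-r}\,\boldsymbol w'.$$

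Each $(\boldsymbol x_a,\boldsymbol y)$ is a $\rho$-pair, and $(\boldsymbol y,\boldsymbol y')$ is an $r$-pair. The variables $A:=\sum_a f(\boldsymbol x_a)$ and $B:=\mathbb E[f(\boldsymbol y)\mid\boldsymbol x_1,\dots,\boldsymbol x_m]$ satisfy

$$\mathbb E[A^2]=m,\qquad \mathbb E[AB]=\mathbb E[Af(\boldsymbol y)]=mK(\rho),\qquad \mathbb E[B^2]=\mathbb E[f(\boldsymbol y)f(\boldsymbol y')]=K(r).\tag{5}$$

The first identity holds because the $f(\boldsymbol x_a)$ are independent with mean $0$ and variance $1$. The last holds because $\boldsymbol y$ and $\boldsymbol y'$ are i.i.d. given $\boldsymbol x_1,\dots,\boldsymbol x_m$.

Cauchy–Schwarz now gives $m^2K(\rho)^2\le mK(r)$. Dividing by $m^2\rho^2=mr$,

$$\boxed{\left(\frac{K(\rho)}{\rho}\right)^2\le\frac{K(r)}{r}.}\tag{6}$$

The right side is at most $2$, so $S:=\sup_{0<|\rho|\le1}|K(\rho)/\rho|$ is finite. The right side is also at most $S$, so $S^2\le S$. Hence $S\le1$. ■

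**Averaging over tokens.** By Lemma 2, Cauchy–Schwarz and the definition of $M$,

$$\frac1{N^2}\sum_{i,j}K(\rho_{ij})\le\Big(\frac1{N^2}\sum_{i,j}\rho_{ij}^2\Big)^{1/2}=\Big(\frac1N\sum_i\tilde{\boldsymbol h}_i^\top M\tilde{\boldsymbol h}_i\Big)^{1/2}\le\sqrt{\|M\|_{\rm op}} .\tag{7}$$

With (4), this proves (3). Finally, $M$ is positive semidefinite with trace $1$ and rank at most $\min\{N,d\}$, so its largest eigenvalue lies between $1/\min\{N,d\}$ and $1$. □

## Appendix B. The same step gives a sharp bound

Guo and Zhang [5, Cor. 1] show that scalar, pairwise Gaussian variables $X_i\sim\mathcal N(0,1)$ with correlation matrix $\Sigma$ satisfy $\mathrm{Var}\big(\sum_i f_i(X_i)\big)\le\|\Sigma\|_{\rm op}\sum_i\mathrm{Var}(f_i(X_i))$ for square-integrable $f_i$. Their proof uses Hermite expansions and Schur products. The next statement is the analogue for vectors of router logits, and we derive it from the Cauchy–Schwarz step of App. A.

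**Proposition 3 (Sharp balance)** *Under the assumptions of Prop. 1,*

$$\mathbb E_P\Big[\big(u_e-\tfrac1E\big)^2\Big]\le\frac{k(E-k)}{k^2E^2}\,\|M\|_{\rm op}.\tag{8}$$

**Proof** We may assume $k<E$. Keep $f$ and $K$ from App. A.

**Removing the linear part.** For $\boldsymbol x\sim\mathcal N(0,I_E)$, put $\boldsymbol b:=\mathbb E[\boldsymbol xf(\boldsymbol x)]$ and $f_0(\boldsymbol x):=f(\boldsymbol x)-\langle\boldsymbol b,\boldsymbol x\rangle$. Then

$$\mathbb E[f_0(\boldsymbol x)]=0,\qquad\mathbb E[\boldsymbol xf_0(\boldsymbol x)]=0,\qquad v:=\mathbb E[f_0(\boldsymbol x)^2]=1-\|\boldsymbol b\|_2^2\in[0,1].$$

Let $K_0(\rho):=\mathbb E[f_0(\boldsymbol x)f_0(\boldsymbol y)]$ for a $\rho$-pair. Since $\mathbb E[\boldsymbol y\mid\boldsymbol x]=\rho\boldsymbol x$ and $\mathbb E[\boldsymbol x\mid\boldsymbol y]=\rho\boldsymbol y$, the cross terms in (2) vanish, leaving

$$K(\rho)=(1-v)\rho+K_0(\rho).\tag{9}$$

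**A crude bound on the remainder.** For $|\rho|\le\frac12$, a $\rho$-pair has density

$$p_\rho(\boldsymbol x,\boldsymbol y)=\frac{1}{(2\pi)^E(1-\rho^2)^{E/2}}\exp\left(-\frac{\|\boldsymbol x\|_2^2-2\rho\langle\boldsymbol x,\boldsymbol y\rangle+\|\boldsymbol y\|_2^2}{2(1-\rho^2)}\right).$$

Its derivative at $\rho=0$ is $\langle\boldsymbol x,\boldsymbol y\rangle p_0$. Throughout this range, $|\partial_\rho^2p_\rho|$ is at most a fixed polynomial times $e^{-(\|\boldsymbol x\|_2^2+\|\boldsymbol y\|_2^2)/3}$. Since $f_0$ grows at most linearly, we can integrate Taylor's formula against $f_0(\boldsymbol x)f_0(\boldsymbol y)$ to get

$$K_0(\rho)=\big(\mathbb E[f_0(\boldsymbol x)]\big)^2+\rho\,\big\|\mathbb E[\boldsymbol xf_0(\boldsymbol x)]\big\|_2^2+O(\rho^2)=O(\rho^2).$$

Also $|K_0|\le v$ on $[-1,1]$. Hence $S_0:=\sup_{0<|\rho|\le1}|K_0(\rho)|/\rho^2$ is finite.

**Improving the constant.** Repeat the computation (5) for $f_0$, now with $m=1$ and $r=\rho^2$. The three moments are $v$, $K_0(\rho)$ and $K_0(\rho^2)$, so $K_0(\rho)^2\le vK_0(\rho^2)$. Dividing by $\rho^4$ gives $S_0^2\le vS_0$, and thus $S_0\le v$. By (9),

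$$K(\rho)\le(1-v)\rho+v\rho^2\qquad\text{for all }\rho\in[-1,1].\tag{10}$$

**Averaging over tokens.** As in (7), the average of $\rho_{ij}^2$ is at most $\|M\|_{\rm op}$. The average of $\rho_{ij}$ equals $\|\boldsymbol\mu\|_2^2$, where $\boldsymbol\mu:=\frac1N\sum_i\tilde{\boldsymbol h}_i$. This is also at most $\|M\|_{\rm op}$, because

$$\|\boldsymbol\mu\|_2^4=\Big(\frac1N\sum_i\langle\boldsymbol\mu,\tilde{\boldsymbol h}_i\rangle\Big)^2\le\boldsymbol\mu^\top M\boldsymbol\mu\le\|M\|_{\rm op}\|\boldsymbol\mu\|_2^2 .$$

Substituting (10) into (4) proves (8). □

**Interpretation.** Suppose the normalized hidden states are split evenly among $q$ orthonormal vectors. Then $\|M\|_{\rm op}=1/q$, and $ku_e$ is the average of $q$ independent indicators of variance $\sigma^2$, so (8) holds with equality. In terms of variance, a batch is therefore at least as balanced as $1/\|M\|_{\rm op}$ independently routed tokens.
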